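# Nearly Optimal Average-Case Parsing in Linear Time for Connected Grammars with a Reliable Phrase

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Constituents Parse (Goodman, 1996) has the highest expected number of correct constituents of any parse, but its usual computation takes cubic time. We show that its accuracy can be approached in linear time. Fix a probabilistic context-free grammar that is connected (its recursive part is irreducible, branching and aperiodic), and draw a sentence of length $n$ from it. Suppose that some phrase is a constituent with a given recursive label in more than half of its occurrences in long sentences. Then windows of $3L$ words determine the posterior probabilities of the constituents, with expected squared error $O(\log^3 L/\sqrt L)$ per word as $n\to\infty$. Consequently, a parser running in time $n\cdot\mathrm{poly}(1/\epsilon)$ comes within $\epsilon n$ of the optimal expected number of correct constituents. The grammar need not be smoothed. Under the same conditions, linear time suffices for Data-Oriented Parsing and for binary linear context-free rewriting systems. The window result can fail when the fraction is exactly one half. Even without the majority condition, the words outside a large window carry only a bounded amount of information about the parse near its center.

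## 1 Introduction

Work on Data-Oriented Parsing (DOP) raised the question of how much computation an accurate parse requires. Bod (1993) estimated the most probable parse by sampling. Goodman (1996) argued that this parse becomes exponentially improbable as sentences grow, and Sima'an (1996) showed that finding it in a stochastic tree substitution grammar is NP-hard. Goodman instead reduced DOP to a Probabilistic Context-Free Grammar (PCFG) and maximized the expected number of correct constituents. No parser can do better on that measure when the model is correct.

The remaining cost is the Inside-Outside computation, which is cubic in sentence length. Practical parsers lower it by pruning or by looking only at nearby words. It is not obvious that this is safe. A PCFG links words at arbitrary distances, and one distant word can change the analysis of everything else.

In this paper, we prove that it is safe under a mild condition. We consider a fixed connected grammar and sentences drawn from it. The condition is that a single phrase be *reliable*: in long sentences, more than half of its occurrences are constituents with one given recursive label. A pronoun that is usually a noun phrase is enough, however ambiguous the rest of the language may be. We obtain three results.

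1. Given a reliable phrase, windows of words determine the posterior probabilities of constituents, up to a small average error (Theorem 1).
2. Under the same condition, a linear-time parser is as accurate as the Maximum Constituents Parse, to within $\epsilon$ per word (Theorem 2). This extends to discontinuous constituents (Theorem 3).
3. For every connected grammar, the words outside a large window carry, in the limit, at most $\log(1/\beta)$ nats about the parse near its center, where $\beta>0$ is the best reliability of any phrase (Theorem 4). For each integer $d\ge2$ there is a grammar with $\beta=1/d$ that attains this bound. Thus the threshold one half cannot be lowered.

The proof has two ideas. First, once one constituent is known, its ancestors form a random walk. About $\sqrt L$ steps of this walk fit in a window of $L$ words, while its last position in the window takes only $O(\log L)$ bits to describe. The outside therefore says very little about a typical step. Second, no constituent actually needs to be known. Two plausible parses each make a constituent of most occurrences of the reliable phrase, so they must agree on some occurrence.

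## 2 Previous Research

We use PCFGs with start symbol $S$, rules $B\to CD$ and $B\to a$, and no useless nonterminals. Each nonterminal has a *category*, and several may share one. A *constituent* is a category together with a span of positions. A tree over $n$ words has $2n-1$ constituents.

Draw a tree from the grammar, conditioned on having $n$ words, and let $w$ be its yield. For a constituent $c$, put
$$g(c)=P(c\text{ is in the tree}\mid w).$$
The Maximum Constituents Parse is the labelled binary tree with the largest sum of $g(c)$. It need not be derivable in the grammar, and the same will be true of our parses.

Goodman's reduction puts DOP in this form. A training node with label $B$ and address $j$ receives a nonterminal $B_j$ of category $B$. If its children are $C$ at $k$ and $D$ at $l$, it contributes the eight rules $\{B,B_j\}\to\{C,C_k\}\{D,D_l\}$. A node over a single word $a$ contributes $\{B,B_j\}\to a$.

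For exact parsing, the best general bound is matrix multiplication time (Valiant, 1975), for which exponent $9/4$ has been announced (OpenAI, 2026). Lee (2002) showed that fast general parsers in turn give fast Boolean matrix multiplication. Inaba (2026) obtains expected time $O(n^{1.5})$ for unambiguous grammars on uniformly random strings, and Bernardy and Claessen (2015) obtain linear work by assuming a sparse chart. Our charts may be full. Linear-time methods based on length limits, windows or beams are common (Eisner and Smith, 2005; Bernhart et al., 2006; Zhang et al., 2020). Our algorithm belongs to this family, and our contribution is the guarantee.

For hidden Markov models, the corresponding question is filter stability. Rebeschini and van Handel (2015) show that conditioning can create long-range dependence in models that otherwise mix well. El Alaoui and Montanari (2021) prove that local estimation is nearly optimal on amenable graphs, when the graph is known and some hidden labels are revealed. In parsing, the graph itself is hidden, and we reveal nothing.

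We borrow several tools. The infinite tree below is a sin-tree in the sense of Aldous (1991); see Stufler (2022) for multi-type versions of Lemma 1. Cutting a branching process at one type is used by Miermont (2008). Lemma 3 adapts the entropy method for random walks (Derriennic, 1980; Kaimanovich and Vershik, 1983; Benjamini et al., 2015). The pigeonhole step resembles the way Petersen, Quas and Shin (2003) bound the number of measures of maximal relative entropy.

## 3 Reduction of a PCFG to a Random Walk

Call a nonterminal *recursive* if it derives infinitely many strings. A grammar is *connected* if:

- each recursive nonterminal derives a string containing any other recursive nonterminal;
- some rule has two recursive children; and
- $S$ derives sentences of all sufficiently large lengths.

We fix a connected grammar. Implied constants may depend on it, but never on the parameters $n,L,K,R$. Logarithms are natural, and $|t|$ is the number of words of a tree $t$.

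### Renormalization

Let $y_B(z)$ be the generating function of the trees rooted at $B$, weighted by probability and counted by words. The series of the recursive nonterminals solve a proper polynomial system with nonnegative coefficients, which is irreducible, nonlinear and aperiodic. The Drmota–Lalley–Woods theorem (Flajolet and Sedgewick, 2009, Theorem VII.6) gives the following. These series have a common radius of convergence $\rho$, which is their only singularity on $|z|=\rho$. Near $\rho$, each is an analytic function of $\sqrt{1-z/\rho}$. Their coefficients are $\kappa_B\rho^{-n}n^{-3/2}(1+O(1/n))$, with $\kappa_B>0$.

Multiply the probability of $B\to CD$ by $y_C(\rho)y_D(\rho)/y_B(\rho)$, and that of $B\to a$ by $\rho/y_B(\rho)$. This leaves the distribution of trees of each length unchanged. We may therefore assume that $\rho=1$ and that every $B$ generates a distribution $P_B$ on finite trees. Then $P_B(|t|>x)=O(x^{-1/2})$.

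### Fragments

Fix a recursive nonterminal $A$. A *fragment* is grown from $A$ by expanding every nonterminal except the later occurrences of $A$, which we call *sites*. A tree drawn from $P_A$ consists of independent fragments.

The size of a fragment has an exponential tail. Indeed, the mean offspring matrix of the recursive nonterminals is irreducible, and its spectral radius is at most 1 because trees are finite. Deleting $A$ makes the radius smaller than 1, and the nonrecursive nonterminals produce only bounded trees.

Let a fragment have $\lambda$ words and $s$ sites. Put $m=E\lambda>0$ and $\Phi(z,y)=E[z^\lambda y^s]$. Then $y_A=\Phi(z,y_A)$, so $y_A'(1-\Phi_y)=\Phi_z$. Since $y_A'(z)\to\infty$ as $z\uparrow1$, we have $Es=1$. Some fragment has no sites, so some fragment has at least two.

### The infinite sentence

A *base* is an $A$-tree $t$ with a marked word in its top fragment. Give it probability $P_A(t)/m$. A *step* is an $A$-tree with a hole at one site of its top fragment. Give it the product of its rule probabilities. These are probability distributions, since $E\lambda=m$ and $Es=1$. Write $\nu$ for the distribution of a step.

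Place a base with its marked word at position 0, and wrap independent steps around it forever. A step has positive probability of adding words on the left, and likewise on the right. We thus obtain a tree over a two-way infinite sentence, whose distribution we call $\mu$. An $A$-tree with a marked word splits uniquely into a base and steps. Hence, for any $A$-tree $t$ placed on an interval containing 0,
$$\mu(t\text{ is a subtree})=P_A(t)/m. \tag{1}$$

If $x$ is a random base or step, then $E\min(|x|,L)=O(\sqrt L)$. Let $\sigma$ be a stopping time. Wald's identity and Markov's inequality give
$$P(\text{the first }\sigma\text{ steps contain more than }L\text{ words})=O(E\sigma/\sqrt L). \tag{2}$$

The *view* of radius $R\ge1$ at position $i$ is the subtree at the lowest $A$-node whose span contains $[i-R,i+R]$, with positions measured from $i$. In a finite tree it may be undefined. Under $\mu$, the view at 0 is reached in $O(R)$ expected steps. It therefore has more than $L$ words with probability $O(R/\sqrt L)$.

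**Lemma 1.** *The view of radius $R$ at a uniformly chosen position of a random tree with $n$ words is within total variation distance $O(Rn^{-1/3})$ of the view at 0 under $\mu$.*

*Proof.* Define $\Psi$ like $\Phi$, but growing from $S$; if $S=A$, put $\Psi(z,y)=y$. Both series converge slightly beyond $|z|=|y|=1$. The generating function of $S$-trees with one hole labelled $A$ is $F=\Psi_y/(1-\Phi_y)$, evaluated at $(z,y_A(z))$. Differentiating $y_S=\Psi(z,y_A)$ gives
$$y_S'=\Psi_z+\Phi_zF.$$
As $\Phi_z(1,1)=m$, the difference $F-y_S'/m$ is analytic in $\sqrt{1-z}$ near $z=1$. Elsewhere on the closed unit disc we have $|y_A|<1$, so $|\Phi_y|<1$ and there is no singularity. By the transfer theorem (Flajolet and Sedgewick, 2009, Chapter VI), the $r$th coefficient of the difference is $O(r^{-3/2})$.

For $|t|\le n^{2/3}$, the expected number of copies of an $A$-tree $t$ is therefore
$$P_A(t)\,\frac{[z^{n-|t|}]F}{[z^n]y_S}=\frac nm P_A(t)\,\bigl(1+O(n^{-1/3})\bigr). \tag{3}$$
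By (1), the two distributions agree within a factor $1+O(n^{-1/3})$ on views with at most $n^{2/3}$ words. The other views have $\mu$-probability $O(Rn^{-1/3})$. ∎

In particular, the probabilities that $\mu$ gives to words and nodes in a finite interval do not depend on the choice of $A$.

**Lemma 2.** *Fix $\delta>0$ and a property of positions that is determined by the view of some fixed radius. Let $\theta$ be the $\mu$-probability that position 0 has the property. There is a $\gamma>0$ such that, except with probability $O(e^{-\gamma K})$, the number of positions in $[-K,-1]$ with the property is within $\delta K$ of $\theta K$.*

*Proof.* It suffices to prove the lower bound and apply it also to the complementary property. Put $\eta=\delta/3$.

Take the top fragments of the base and of the steps. The parts of their frontiers to the left of the marked word or hole form a left-infinite string of words and sites, the *scaffold*. These parts are independent, and identically distributed after the first. Their lengths have exponential tails, and each part after the first contains a site with positive probability. Fill the scaffold with independent fragments $f_1,f_2,\dots$, always at the rightmost open site.

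Let $N_k$ count the words that have the property and whose view is the subtree rooted at $f_k$. Set $N_k=0$ if that subtree has more than $M$ words. Then $0\le N_k\le M$, and $N_k$ is a fixed function of $f_k,\dots,f_{k+2M}$. By (1), we can choose the constant $M$ so that $EN_k\ge m(\theta-\eta)$.

Put $k_0=\lfloor(1-\eta)K/m\rfloor$. Each of the following holds except with exponentially small probability.

- We have $\sum_{k\le k_0}N_k\ge(\theta-3\eta)K$. This is Hoeffding's inequality, applied to each residue class modulo $2M+1$.
- The first $k_0+2M$ fragments contain at most $(1-\eta/2)K$ words.
- For any fixed $\eta'>0$, those fragments use at most $\eta'K$ scaffold sites. The number used is at most $1+\max_{j\le k_0+2M}\sum_{k\le j}(1-s(f_k))$, and these independent summands have mean zero and exponential tails.
- For small enough $\eta'$, at most $\eta K/2$ scaffold words lie to the right of the $\lceil\eta'K\rceil$th scaffold site.

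The last three events place every counted word in $[-K,-1]$. No word is counted twice. ∎

### Reliability

Call a node a *slot* for $A$ if replacing its label by $A$ in its parent's rule gives a rule of the grammar. Every nonroot node labelled $A$ is a slot.

A *pattern* consists of a string $u$ that occurs in some sentence, a marked nonempty substring $v$ of $u$, and a recursive nonterminal $A$. Position $i$ is a *candidate* if $u$ occurs with its marked part starting at $i$. It is a *hit* if, in addition, the marked part is the span of a slot for $A$. The *reliability* of the pattern is
$$\mu(0\text{ is a hit}\mid 0\text{ is a candidate}).$$
By Lemma 1, this is the limiting ratio of expected hits to expected candidates in long sentences. Let $\beta$ be the supremum of the reliabilities of all patterns. By (1), $\beta>0$.

Our condition is $\beta>1/2$. It is somewhat weaker than the one stated in the introduction, since a slot need not be labelled $A$. Here are two cases in which $\beta=1$.

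First, suppose every possible rule has positive probability, as in the initial grammars of Pereira and Schabes (1992). Then every word is the span of a slot.

Second, take a DOP model whose treebank productions form a connected grammar. Its reduced PCFG, with useless symbols deleted, is also connected. A recursive $B_j$ must reach a recursive original nonterminal, and it is reached from the original label of its parent, which is recursive. By the form of the eight rules, every nonroot node of category $A$ is a slot for $A$. Hence $\beta=1$ as soon as one word of the treebank occurs only as a complete phrase of one recursive category.

## 4 Parsing Algorithm

The parser replaces $g(c)$ by the probability $\hat g(c)$ of $c$ given a window of the infinite sentence. It does not need to know which pattern is reliable.

```
choose an offset uniformly from 0, ..., L-1;
starting at that offset, cut the sentence into blocks of L words;
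for each full block with at least L words on each side
   x := the block together with L words on each side;
   for each constituent c of length <= L starting in the block
      ghat(c) := mu(c is in the tree | the window reads x);
set every other ghat(c) to 0;
return a labelled binary tree with the largest sum of ghat;
```
*Figure 1: Windowed Maximum Constituents Algorithm*

The window probabilities are computed as in prefix and island parsing (Jelinek and Lafferty, 1991; Corazza et al., 1991). Let $e_B(x)$, $\mathrm{pre}_B(x)$ and $\mathrm{suf}_B(x)$ be the probabilities that the yield of $B$ equals $x$, begins with $x$, and ends with $x$. With all splits taken into nonempty parts,
$$\mathrm{pre}_B(x)=p(B\to x)+\sum_{B\to CD}p(B\to CD)\Bigl[\mathrm{pre}_C(x)+\sum_{x=x_1x_2}e_C(x_1)\,\mathrm{pre}_D(x_2)\Bigr].$$
The terms $\mathrm{pre}_C(x)$ are eliminated by a fixed matrix inverse, which exists because trees are finite. Suffixes are symmetric.

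Let $\pi_B$ be the expected number of expanded $B$-nodes in a fragment, divided by $m$. Summing (1) shows that a $B$-tree $t$ placed over the origin is a subtree with probability $\pi_BP_B(t)$. Splitting at the lowest node that covers the window gives
$$\mu(\text{the window reads }x)=\sum_{B\to CD}\pi_B\,p(B\to CD)\sum_{x=x_1x_2}\mathrm{suf}_C(x_1)\,\mathrm{pre}_D(x_2). \tag{4}$$
This does not depend on where the origin lies in the window. The constituents we need touch neither end of the window, so they enter (4) only through inside probabilities. The usual outside pass over these recurrences therefore gives all their probabilities.

**Theorem 1.** *Fix a connected PCFG with $\beta>1/2$. For $L\ge2$, and a sentence drawn from the grammar conditioned on length $n$,*
$$\frac1n\,E\sum_c\bigl(g(c)-\hat g(c)\bigr)^2=O\!\left(\frac{\log^3L}{\sqrt L}+\frac{L^2}{n^{1/3}}\right).$$
*The sum is over all constituents, of all lengths.*

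## 5 Accuracy Analysis

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

### One known constituent

Wrap independent steps $\xi_1,\xi_2,\dots$ around a hole. Suppose the first $k$ put $l_k$ words on the left and $r_k$ on the right. For $l,r\ge0$, let $W_{l,r}$ consist of the $l$ words just left of the hole and the $r$ words just right of it. Let $Z_{l,r}=(l_k,r_k)$ for the largest $k\ge0$ with $l_k\le l$ and $r_k\le r$. This is the last position of the walk in the window.

**Lemma 3.** *For every stopping time $\sigma$ and every $L\ge2$,*
$$\sum_{0\le l,r\le2L}I(\xi_1,\dots,\xi_\sigma;\,Z_{l,r}\mid W_{l,r})=O\bigl(E\sigma\cdot L^{3/2}\log L\bigr).$$

*Proof.* Put $D(l,r)=I(\xi_1;Z_{l,r}\mid W_{l,r})$, and $D(l,r)=0$ if either argument is negative.

Condition on the first $k$ steps. If they have left the window, then $Z_{l,r}$ is determined. Otherwise, the later steps pose the original problem with window $(l-l_k,r-r_k)$. The chain rule therefore gives
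$$I(\xi_1,\dots,\xi_\sigma;Z_{l,r}\mid W_{l,r})=\sum_{k\ge0}E\bigl[\mathbf 1_{\sigma>k}\,D(l-l_k,r-r_k)\bigr]. \tag{5}$$
The left side is at most $H(Z_{l,r})\le\log((l+1)(r+1))$. Letting a constant $\sigma$ tend to infinity, we get
$$\sum_{k\ge0}E\,D(l-l_k,r-r_k)\le\log((l+1)(r+1)).$$

Put $\Delta=\sum_{0\le l,r\le2L}D(l,r)$, and sum the last inequality over $0\le l,r\le3L$. Whenever $l_k+r_k\le L$, the shifted sum contains every term of $\Delta$. Thus
$$\Delta\sum_{k\ge0}P(l_k+r_k\le L)=O(L^2\log L).$$
By (2), the sum of probabilities is $\Omega(\sqrt L)$, so $\Delta=O(L^{3/2}\log L)$. Finally, the sum of (5) over $0\le l,r\le2L$ is at most $E\sigma\cdot\Delta$. ∎

### Many uncertain constituents

Fix a pattern $(u,v,A)$, and build $\mu$ from this $A$. Take $K\ge1$ and $L\ge4(K+|u|)$, and define:

- $J=[-K-|u|,\,|u|]$;
- $X$, the subtree at the lowest $A$-node whose span contains $J$, together with its position;
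- $V=[-l,r]$, for integers $L/2\le l,r<L$ to be chosen, and $w_V$, the words in $V$;
- $Z$, the span of the highest $A$-node whose span contains $J$ and lies in $V$, or $\bot$ if there is none;
- $P_X$, the conditional distribution of $Z$ given $X$ and $w_V$.

Both $X$ and $w_V$ determine the candidates in $[-K,-1]$, and $X$ also determines the hits. We have $Z=\bot$ exactly when $X$ does not fit in $V$, which has probability $O(K/\sqrt L)$.

The next lemma says that knowing one hit predicts $Z$ about as well as knowing all of $X$.

**Lemma 4.** *There is a choice of $V$, and there are distributions $Q_i$ for $Z$ that depend only on $i$ and $w_V$, such that*
$$\sum_{i=-K}^{-1}E_\mu\bigl[\mathbf 1_{i\text{ is a hit}}\;\mathrm{KL}(P_X\,\|\,Q_i)\bigr]=O\!\left(\frac{K^2\log L}{\sqrt L}\right).$$

*Proof.* Fix $i$, and put $j=i+|v|-1$. Consider a second experiment, in which independent steps $\xi_1,\xi_2,\dots$ are wrapped around a hole occupying $[i,j]$. Let $\sigma$ be the first time they cover $J$, so that $E\sigma=O(K)$. The words of $V$ outside the hole are $W=W_{l+i,\,r-j}$. Define $Z$ as above; it is a function of $Z_{l+i,\,r-j}$. Let $Q_i$ be its distribution given $W$ in this experiment, chosen arbitrarily if $W$ has probability zero.

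Under $\mu$, when $i$ is a hit, remove the subtree on $[i,j]$ and label the hole $A$. What remains splits into steps, and these are legal because the node was a slot. Only one rule has changed. By (1), any sequence $x_1,\dots,x_k$ that covers $J$ satisfies
$$\mu(i\text{ is a hit, and the first steps are }x_1,\dots,x_k)\le C\,\nu(x_1)\cdots\nu(x_k).$$
Here $C$ is the number of nonterminals divided by $mp_{\min}$, where $p_{\min}$ is the smallest rule probability. So, on the hit event, the measure of the whole step sequence is at most $C$ times its measure in the second experiment.

Under $\mu$, the steps above $X$ are independent of $X$ and of each other, with distribution $\nu$. The same holds for the steps after $\sigma$ in the second experiment. Hence, on the hit event, $P_X$ equals that experiment's distribution of $Z$ given $\xi_1,\dots,\xi_\sigma$ and $W$. It follows that
$$E_\mu\bigl[\mathbf 1_{i\text{ is a hit}}\,\mathrm{KL}(P_X\|Q_i)\bigr]\le C\,I(\xi_1,\dots,\xi_\sigma;Z\mid W)\le C\,I(\xi_1,\dots,\xi_\sigma;Z_{l+i,\,r-j}\mid W).$$

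There are $\Omega(L^2)$ choices of $(l,r)$, and $l+i$ and $r-j$ always lie in $[0,2L]$. By Lemma 3, the right side averages to $O(K\log L/\sqrt L)$. Sum over $i$, and choose $(l,r)$ no worse than the average. ∎

From now on $V$ is this interval. Let $\alpha>0$ be the probability that 0 is a candidate, and let $b$ be the reliability of the pattern. For fixed $\delta>0$, call $X$ *typical* if $[-K,-1]$ contains at most $(\alpha+\delta)K$ candidates and at least $(\alpha b-\delta)K$ hits. By Lemma 2, $X$ is typical except with probability $O(e^{-\gamma K})$.

### Proof of Theorem 1

Choose a pattern with $b>1/2$, and put $\delta=\alpha(2b-1)/4$. Let $K=\lceil C_0\log L\rceil$ for a sufficiently large constant $C_0$. We may assume that $L$ is large, since the error per word is always $O(L)$.

*The variables $X$ and $Z$ are nearly independent given $w_V$.* Let $h$ be the Hellinger distance, with $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Its square is convex, at most 2, and at most $\mathrm{KL}(P\|Q)$.

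Draw $X$ and $X'$ independently given $w_V$. They have the same candidates. If both are typical, the number of hits they share is at least
$$2(\alpha b-\delta)K-(\alpha+\delta)K=\delta K.$$
For each shared hit $i$, the triangle inequality gives
$$h^2(P_X,P_{X'})\le2\,\mathrm{KL}(P_X\|Q_i)+2\,\mathrm{KL}(P_{X'}\|Q_i).$$
Averaging over the shared hits and applying Lemma 4, we obtain
$$E\,h^2(P_X,P_{X'})=O\!\left(\frac{K\log L}{\sqrt L}+e^{-\gamma K}\right)=O\!\left(\frac{\log^2L}{\sqrt L}\right).$$

By convexity, the bound still holds when $P_{X'}$ is replaced by its conditional mean, the distribution of $Z$ given $w_V$. The resulting expression is
$$E\sum_{x,z}\Bigl(\sqrt{\mu(x,z\mid w_V)}-\sqrt{\mu(x\mid w_V)\,\mu(z\mid w_V)}\Bigr)^2,$$
which is symmetric in $X$ and $Z$. Therefore
$$E\,h^2\bigl(\mu(X\in\cdot\mid Z,w_V),\ \mu(X\in\cdot\mid w_V)\bigr)=O(\log^2L/\sqrt L). \tag{6}$$

*Passing to constituents.* Let $Y$ be the indicator vector of the constituents that start at 0, and let $|Y|$ be their number. They all lie in $X$, since $J$ contains $-1$ and $0$.

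These constituents lie in the top fragments of the base and of the steps, up to the first step that adds a word on the left. So $|Y|$ has an exponential tail. A fragment has $2\lambda+s-1$ expanded nodes, each with one first word, so (1) gives $E_\mu|Y|=E[2\lambda+s-1]/m=2$.

Put $Y^\circ=Y$ if $Z\ne\bot$ and $|Y|\le K$, and $Y^\circ=0$ otherwise. This is a function of $X$. In the Euclidean norm,
$$E_\mu\|Y-Y^\circ\|^2\le K\mu(Z=\bot)+E_\mu\bigl[|Y|\,\mathbf 1_{|Y|>K}\bigr]=O(\log^2L/\sqrt L). \tag{7}$$

Let $f=E_\mu[Y^\circ\mid Z,w_V]$. We have $\|Y^\circ\|\le\sqrt K$ and $\sum|P-Q|\le2h(P,Q)$. Thus (6) gives
$$E_\mu\bigl\|f-E_\mu[Y^\circ\mid w_V]\bigr\|^2=O(\log^3L/\sqrt L). \tag{8}$$

For a span $z$, the event $Z=z$ says that $z$ carries an $A$-node and that no higher $A$-node fits in $V$. It does not restrict the subtree below $z$. Given this event and the *entire* sentence, that subtree has distribution $P_A$ conditioned on its yield. Thus $f$ depends only on $Z$ and the words in $Z$, and
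$$f=E[Y^\circ\mid Z,w]. \tag{9}$$
For the same reason, (9) holds in a finite sentence, with the same function $f$.

Fix the offset of the blocks. The algorithm's window $V^+$ for position 0 contains $V$. By (9), $E_\mu[Y^\circ\mid w_{V^+}]$ is the orthogonal projection of $f$ on the functions of $w_{V^+}$. Hence (8) also holds with $V^+$ in place of $V$.

The algorithm's vector for position 0 is $\hat g_0=E_\mu[Y^L\mid w_{V^+}]$, where $Y^L$ keeps the constituents of length at most $L$. Since $Y^\circ\le Y^L\le Y$, equations (7) and (8) give
$$E_\mu\|f-\hat g_0\|^2=O(\log^3L/\sqrt L). \tag{10}$$

*Passing to finite sentences.* Translate these definitions to each position $i$ of a sentence of length $n$, and let $g_i=E[Y_i\mid w]$. By (9), $g_i=E[f_i+Y_i-Y_i^\circ\mid w]$. Jensen's inequality gives
$$E\sum_c(g(c)-\hat g(c))^2\le2\sum_iE\|f_i-\hat g_i\|^2+2\sum_iE\|Y_i-Y_i^\circ\|^2.$$

Each position has a uniformly random offset in its block. Given that offset, $\|f_i-\hat g_i\|^2$ is determined by the view of radius $2L$ when that view is defined, and it is always at most $K+L$. By Lemma 1 and (10), the first sum is $O(n\log^3L/\sqrt L+L^2n^{2/3})$.

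The second sum equals $2n-1-\sum_iE|Y_i^\circ|$. By Lemma 1, it is at most
$$n\,(2-E_\mu|Y^\circ|)+O(L^2n^{2/3}).$$
Since $E_\mu|Y|=2$, the bracket is the quantity bounded in (7). ∎

## 6 Timing Analysis

As is usual for the Inside-Outside algorithm, we count arithmetic operations, and we precompute constants that depend only on the grammar.

**Theorem 2.** *Fix a connected PCFG with $\beta>1/2$. For each $\epsilon>0$ there is a parser that takes time $n\cdot\mathrm{poly}(1/\epsilon)$ on every sentence of length $n$. On sentences of that length drawn from the grammar, its expected number of correct constituents is within $\epsilon n$ of the best achievable by any parser.*

*Proof.* Figure 1 processes $O(n/L)$ windows, each in time $O(L^3)$. Goodman's dynamic program finds the best subtree on every span of length at most $L$ in time $O(nL^2)$. One more pass, in time $O(nL)$, finds the best division of the sentence into such spans. We join these subtrees arbitrarily. This maximizes the sum of $\hat g$, which is nonnegative and vanishes on longer spans. The total time is $O(nL^2)$.

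Let $\hat t$ be the output and $t^*$ the Maximum Constituents Parse. Since $\hat t$ is optimal for $\hat g$,
$$\sum_{c\in t^*}g(c)-\sum_{c\in\hat t}g(c)\le\sum_{c\in t^*\triangle\hat t}|g(c)-\hat g(c)|\le2\sqrt n\,\|g-\hat g\|.$$
For $n\ge L^8$, Theorem 1 bounds the expectation by $O(nL^{-1/4}\log^{3/2}L)$. This is at most $\epsilon n$ for some $L=O(\epsilon^{-4}\log^6(2/\epsilon))$, where we may assume $\epsilon\le1$. For $n<L^8$, run the exact algorithm, in time $O(n^3)=O(nL^{16})$. ∎

By Section 3, this covers every DOP model whose treebank grammar is connected and has one word that occurs only as a complete phrase of one recursive category.

The saving is larger when constituents may be discontinuous. In a binary Linear Context-Free Rewriting System (LCFRS), a nonterminal of *fan-out* $k$ derives a tuple of $k$ nonempty strings. A binary rule concatenates the components of its children in a prescribed way, using each exactly once. A lexical rule produces one word, and $S$ has fan-out one. A constituent is now a category with a set of positions. At fan-out $k$, the standard chart algorithm takes time $O(n^{3k})$.

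Define connectedness as before. Define $\beta$ using only patterns whose nonterminal $A$ has fan-out one, and require a slot's replacement rule to concatenate in the same way.

**Theorem 3.** *Fix a connected probabilistic binary LCFRS with $\beta>1/2$, and fix $\epsilon>0$. There is an $O(n)$-time parser whose expected number of correct constituents, on sentences of length $n$ drawn from the grammar, is within $\epsilon n$ of the best achievable.*

*Proof.* The derivation trees form the same kind of branching process, so the generating function arguments are unchanged. Since $A$ has fan-out one, every $A$-node covers an interval, and the frontier of a fragment is a string of words and sites. Two nodes that share a position are still ancestor and descendant. These are the only facts about word order used in Lemmas 1–4 and in the proof of Theorem 1. So the bound of Theorem 1 holds, where a constituent starts at its first position and its length runs from its first position to its last.

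In place of (4), store the window probabilities, to sufficient precision, in a finite table. It remains to choose a family of position sets, pairwise nested or disjoint, of maximum total weight. Every set of positive weight lies within $L$ consecutive positions. A left-to-right dynamic program therefore needs to remember only the chosen sets that start in the last $L$ positions, which gives a constant number of states. Any such family extends to a binary tree. The accuracy bound follows as in Theorem 2. ∎

## 7 Analysis of the Threshold

When $\beta\le1/2$, distant words can matter. However, the information they supply is bounded, no matter how long a stretch of the parse we ask about.

**Theorem 4.** *Fix any connected PCFG and any $k\ge0$. In a random tree with $n$ words, let $U_i$ be the set of labelled nodes whose spans lie in $[i-k,i]$. Then*
$$\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \frac1n\sum_iI\bigl(U_i;\,w\mid w_{[i-L,\,i+L]}\bigr)\le\log\frac1\beta .$$

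*Proof.* Take a pattern of reliability $b>0$, and use the notation of Section 5 with $K\ge k$ and $\delta<\alpha b$. Under $\mu$, the set $U=U_0$ is a function of $X$. It has at most $M$ values, where $M$ depends only on $k$ and the grammar.

Let $Z'=Z$ if $Z\ne\bot$, and $Z'=(\bot,U)$ otherwise. As in (9), the distribution $\varphi$ of $U$ given $Z'$ and the entire sentence depends only on $Z'$ and $w_V$. It is the same function in finite and infinite sentences.

Consider a position farther than $L$ from both ends. Its term in the sum is at most the expected relative entropy from the posterior of $U$ to any distribution computed from the window. By convexity, it is therefore at most
$$E\,\mathrm{KL}\bigl(\varphi\,\|\,\mu(U\in\cdot\mid w_V)\bigr).$$
This relative entropy takes finitely many values. All are finite, since every $S$-tree occurs inside some $A$-tree. The remaining $O(L)$ positions contribute at most $\log M$ each. By Lemma 1, the inner limit is at most
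$$I_\mu(U;Z'\mid w_V)\le I_\mu(U;Z\mid w_V)+\mu(Z=\bot)\log M.$$

Let $\Gamma$ be the event that $X$ is typical. Let $\bar Q$ be the average of $Q_i$ over the candidates, which depends only on $w_V$. Conditioning on whether $\Gamma$ holds gives
$$I_\mu(U;Z\mid w_V)\le H(\mathbf 1_\Gamma)+\mu(\Gamma^c)\log M+E_\mu\bigl[\mathbf 1_\Gamma\,\mathrm{KL}(P_X\|\bar Q)\bigr].$$
On $\Gamma$, the distribution $\bar Q$ is at least $(\alpha b-\delta)/(\alpha+\delta)$ times the average of $Q_i$ over the hits. By convexity,
$$\mathrm{KL}(P_X\|\bar Q)\le\log\frac{\alpha+\delta}{\alpha b-\delta}+\frac1{(\alpha b-\delta)K}\sum_{\text{hits }i}\mathrm{KL}(P_X\|Q_i).$$
As $L\to\infty$, Lemma 4 removes the expectation of the last term, and $\mu(Z=\bot)\to0$. Now let $K\to\infty$, then $\delta\to0$, and finally $b\to\beta$. ∎

The bound is attained. For $d\ge2$, take nonterminals $N_{pq}$, with $p$ and $q$ integers modulo $d$, each its own category. The start symbol is $N_{00}$, the words are the integers modulo $d$, and the rules are
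$$N_{pq}\to N_{pr}N_{rq}\quad(1/2d),\qquad\qquad N_{pq}\to q-p\quad(1/2).$$
This grammar is connected. It places independent uniform states between adjacent words, and state 0 at both ends. Each word is the difference of its two neighboring states, and each label records the states at the ends of its span.

The full sentence determines all the states. A window that touches neither end determines its states only up to a uniform shift. A parent and sibling fix a node's label, so only $A$-nodes are slots for $A$. Hence $\beta=1/d$, attained by single words, and the information in Theorem 4 is exactly $\log d$.

Any rule that labels a word from such a window is right with probability $1/d$, while the exact parser is always right. Taking $d=2$ shows that Theorem 1 fails at $\beta=1/2$, for every estimator based on windows. The example also shows why a bound on likelihood alone would not suffice: losing only $\log d$ nats per window costs a constant fraction of the constituents.

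Finally, the exponent of $L$ in Theorem 1 is exact for our algorithm. Consider the grammar $S\to a\mid BS\mid CR$, $R\to SS$, $B\to b$, $C\to c$. It is connected and unambiguous, and it has $\beta=1$. Every correct constituent has $g(c)=1$. By (3), as $n\to\infty$ the expected number of these that are longer than $L$ is $\Omega(n/\sqrt L)$, and each has $\hat g(c)=0$.

## 8 Conclusion

For a connected grammar with one reliable phrase, the accuracy of the Maximum Constituents Parse on the grammar's own sentences can be approached in linear time. This holds for PCFGs, for DOP models, and for grammars with discontinuous constituents. Without a reliable phrase, distant words may still matter, but they supply only a bounded amount of information.

The results have limits. They concern expected constituent accuracy, not exact match, and they assume that sentences come from the model. Their constants depend on the grammar and may be large, so they do not establish a speedup at ordinary sentence lengths. We also do not claim that $\beta>1/2$ is necessary for a particular grammar.

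The main open question is whether every connected grammar has a nearly optimal linear-time parser. The grammars $N_{pq}$ defeat windows, but one left-to-right pass recovers what the windows miss. Theorem 4 shows that the missing information is always bounded. We do not know whether it can always be computed that cheaply.

## References

D. Aldous. 1991. Asymptotic fringe distributions for general families of random trees. *Annals of Applied Probability*, 1.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. 2015. Disorder, entropy and harmonic functions. *Annals of Probability*, 43.

J.-P. Bernardy and K. Claessen. 2015. Efficient parallel and incremental parsing of practical context-free languages. *Journal of Functional Programming*, 25.

S. Bernhart, I. Hofacker, and P. Stadler. 2006. Local RNA base pairing probabilities in large sequences. *Bioinformatics*, 22.

R. Bod. 1993. Using an annotated corpus as a stochastic grammar. In *Proceedings of EACL*.

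A. Corazza, R. De Mori, R. Gretter, and G. Satta. 1991. Computation of probabilities for an island-driven parser. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 13.

Y. Derriennic. 1980. Quelques applications du théorème ergodique sous-additif. *Astérisque*, 74.

J. Eisner and N. Smith. 2005. Parsing with soft and hard constraints on dependency length. In *Proceedings of IWPT*.

A. El Alaoui and A. Montanari. 2021. On the computational tractability of statistical estimation on amenable graphs. *Probability Theory and Related Fields*, 181.

P. Flajolet and R. Sedgewick. 2009. *Analytic Combinatorics*. Cambridge University Press.

J. Goodman. 1996. Efficient algorithms for parsing the DOP model. In *Proceedings of EMNLP*. arXiv:cmp-lg/9604008.

K. Inaba. 2026. Average-case parsing of unambiguous context-free grammars. arXiv:2611.38865.

F. Jelinek and J. Lafferty. 1991. Computation of the probability of initial substring generation by stochastic context-free grammars. *Computational Linguistics*, 17.

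V. Kaimanovich and A. Vershik. 1983. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11.

L. Lee. 2002. Fast context-free grammar parsing requires fast Boolean matrix multiplication. *Journal of the ACM*, 49.

G. Miermont. 2008. Invariance principles for spatial multitype Galton–Watson trees. *Annales de l'Institut Henri Poincaré (B)*, 44.

OpenAI. 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

F. Pereira and Y. Schabes. 1992. Inside-Outside reestimation from partially bracketed corpora. In *Proceedings of ACL*.

K. Petersen, A. Quas, and S. Shin. 2003. Measures of maximal relative entropy. *Ergodic Theory and Dynamical Systems*, 23.

P. Rebeschini and R. van Handel. 2015. Phase transitions in nonlinear filtering. *Electronic Journal of Probability*, 20.

K. Sima'an. 1996. Computational complexity of probabilistic disambiguation by means of tree-grammars. In *Proceedings of COLING*.

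B. Stufler. 2022. Rerooting multi-type branching trees: the infinite spine case. *Journal of Theoretical Probability*, 35.

L. Valiant. 1975. General context-free recognition in less than cubic time. *Journal of Computer and System Sciences*, 10.

H. Zhang, L. Zhang, D. Mathews, and L. Huang. 2020. LinearPartition: linear-time approximation of RNA folding partition function and base-pairing probabilities. *Bioinformatics*, 36.
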